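# Subspace Inference for Sparse Multilayer Latent Space Networks with Unknown Edge Dependence: Conditional Likelihood and a Logarithmic Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for the latent positions of a multilayer network usually rest on independence of the edges. We replace independence by a symmetry. Each layer has an exponential-family latent space likelihood, with shared positions, its own interaction matrix and its own degree effects, multiplied by an unknown function of the whole graph. This function may contain triangle, star or any other terms, of any strength, provided that it ignores the names of the vertices.

We consider $m$ independent layers on $n$ vertices, with bounded parameters, well-conditioned interaction matrices, degrees at most $\Delta$, and a positive fraction of non-isolated vertices. If $m$ and $n^2/m$ exceed a fixed power of $e^{\Delta}\log n$, we obtain asymptotically normal estimators of individual positions, with consistent plug-in covariances, whatever the unknown functions are. If $m/\sqrt n$ also exceeds that power, we obtain the same for the interaction matrices. We compute the information lost relative to an oracle who knows the dependence. The loss vanishes for independent logistic edges with bounded expected degrees and $n^\gamma\le m\le n^{2-\gamma}$, $\gamma>0$.

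The degree restriction has the right order. When $m$ is a power of $n$ and the parameter bound is a large enough constant, the subspace can be estimated consistently for $\Delta\le c\log n$ but not for $\Delta\ge C\log n$. Our estimators start from a global maximizer of a nonconcave conditional likelihood.

## 1 Introduction

When several networks are recorded on the same vertices, an edge can appear for two different reasons. Its endpoints may have lasting traits that attract each other, or other edges may bring it about, as when a common friend introduces two people. Latent space models (Hoff et al., 2002) describe the first mechanism, and exponential random graph models, or ERGMs (Frank and Strauss, 1986), describe the second. Both produce clustering. An analyst who wants to learn the lasting traits rarely knows the form of the second mechanism, and this article asks whether it has to be known.

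Let $A^{(1)},\dots,A^{(m)}$ be adjacency matrices on $[n]=\{1,\dots,n\}$. Xie and Huang (2026) take the edges to be independent with parameters

$$
\theta_{ij}^{(t)}=\alpha_i^{(t)}+\alpha_j^{(t)}+x_i^\top R^{(t)}x_j, \tag{1.1}
$$

where the positions $x_i\in\mathbb R^d$ are common to all layers. For dense layers with $m^{12}(\log n)^4/n\to0$, they prove that the maximum likelihood estimator of $x_i$ is asymptotically normal with the oracle variance. Their applications also show where such a theory stops. They point out that edges sharing a vertex are dependent in their mouse connectomes and surveillance networks. In their sparse neuronal layers, isolated vertices leave the likelihood without a maximizer.

We study independent layers with probabilities proportional to

$$
h_t(A)\exp\Big(\sum_{i<j}\theta_{ij}^{(t)}A_{ij}\Big). \tag{1.2}
$$

The factor $h_t\ge0$ is unknown and *anonymous*, meaning that it is invariant under relabelling of the vertices. It may change arbitrarily from one layer to the next.

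Three obstacles arise. First, $h_t$ has one free value for each unlabelled graph, and only one graph is drawn from it, so it cannot be estimated. Second, the family includes models with phase transitions and long-range dependence, so averages within a layer need not converge to constants. Third, in a sparse layer each degree effect is informed by a handful of edges and cannot be estimated either.

We show that vertex-level inference is possible nonetheless, under the boundedness and degree conditions of Section 2. Write $\Delta$ for the degree bound and $\kappa=e^\Delta\log n$.

- Conditioning removes $h_t$ and all degree effects exactly (Proposition 3.1). For every admissible $h_t$, the conditional experiment retains a nondegenerate information metric (Proposition 3.2).
- The conditional maximum likelihood estimator has mean squared error per vertex at most $\kappa^C(1/m+1/n)$ with high probability (Theorem 4.1).
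- If $\kappa^{C_0}\le m\le n^2/\kappa^{C_0}$, a concave refit of each position is asymptotically normal and yields valid confidence ellipsoids (Theorem 4.2).
- The information lost by not knowing the dependence is the conditional variance of an explicit layer average. It is negligible for independent logistic edges with bounded expected degrees and $n^\gamma\le m\le n^{2-\gamma}$ (Theorem 4.3).
- If also $m\ge\kappa^{C_0}\sqrt n$, the interaction matrices admit Wald inference without bias correction (Theorem 4.4).

The degree condition cannot be dropped. Once degrees exceed a large multiple of $\log(mn)$, there are independent-edge logistic models that cannot be distinguished from models (1.2) with an *orthogonal* latent subspace (Theorem 4.5). For polynomially many layers, anonymity can therefore replace independence up to degrees of order $\log n$, and in general no further.

Our work connects two literatures. Multilayer latent space models with independent edges are studied by Zhang et al. (2020), Arroyo et al. (2021), He et al. (2025) and Liu et al. (2026). The closest work is Xie and Huang (2026). We adopt their normalization, their inferential targets, and their plan of updating a preliminary subspace estimate one vertex at a time. They allow dense layers and general edge densities, so neither theory contains the other.

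On dependent edges, Stewart and Schweinberger (2020) give pseudo-likelihood rates for parametric models of growing dimension, under quantitative control of the dependence. Gao et al. (2026) combine fixed effects with specified endogenous statistics, extending Graham (2017). Dano et al. (2026) separate homophily from a specified form of transitivity in dynamic networks. Lauritzen et al. (2018) describe the exchangeable graph laws, which are the case $\theta=0$ of (1.2). We know of no earlier limit theorem for latent positions with an unspecified factor $h_t$.

Several of our tools are classical. Conditioning on the unlabelled graph underlies the quadratic assignment procedure (Krackhardt, 1988) and the permutation models of Butts (2007), both with observed covariates. Pairwise exchanges remove an unknown base measure in Liang and Qin (2000), and give a pseudo-likelihood for permutations in Mukherjee (2016). Selecting sites that do not interact is the coding method of Besag (1974), and our colouring argument follows Janson (2004). The new ingredients are an information bound that holds for every admissible unlabelled graph, and an analysis of $nd$ unobserved coordinates that uses no mixing within layers.

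Section 2 specifies the model and Section 3 its conditional representation. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

We write $|\cdot|$ for the Euclidean norm, the spectral norm, or cardinality. For $v,w\in\mathbb R^{n\times d}$ with rows $v_i,w_i$, put

$$
\|w\|^2=\frac1n\sum_i|w_i|^2,\qquad \|w\|_\infty=\max_i|w_i|,\qquad \|w\|_1=\sum_i|w_i|,\qquad v\cdot w=\sum_iv_i^\top w_i .
$$

For an $n\times n$ matrix, put $\|M\|^2=n^{-2}\sum_{i,j}M_{ij}^2$ and $\|M\|_{\max}=\max_{i,j}|M_{ij}|$. Let $\sigma(y)=1/(1+e^{-y})$ and $y^{\otimes2}=yy^\top$, and let vech denote half vectorization.

Constants $c,C$ depend only on $d$ and on the constant $b$ of Section 2. **The symbols $K,K_0,K_1,\dots$ denote powers $\kappa^C$ of $\kappa=e^\Delta\log n$**, and $K$ may change from line to line. In each statement $C_0$ is a sufficiently large constant depending on $b$ and $d$, and $n$ is large. Limits hold along every sequence of models satisfying the assumptions with $b,d$ fixed. They are therefore uniform in the factors $h_t$.

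## 2 Multilayer latent space network with anonymous edge dependence

A graph is a symmetric matrix $A$ with nonnegative integer entries and zero diagonal. Its degrees are $\deg_i=\sum_jA_{ij}$. We allow each degree effect to be a function of the degree, which is slightly more general than (1.2). The layers are independent, and

$$
\mathbb P(A^{(t)}=A)\propto h_t(A)\exp\Big\{\sum_i\alpha_i^{(t)}(\deg_i)+\sum_{i<j}A_{ij}\,x_i^\top R^{(t)}x_j\Big\}, \tag{2.1}
$$

where each $R^{(t)}$ is symmetric and may be indefinite. Linear functions $\alpha_i^{(t)}(\cdot)$ give (1.2). The matrix $X$ has rows $x_i$, and a subscript $0$ marks true values. Fix $b\ge1$.

**Assumption 1 (Edge distributions).** For every $t$:

1. The function $h_t\ge0$ is not identically zero, and it is unchanged when the rows and columns of its argument are permuted simultaneously.
2. We have $h_t(A)=0$ unless all degrees of $A$ are at most $\Delta$ and at least $n/b$ of them are positive.

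**Assumption 2 (True values of parameters).**

1. $X_0^\top\mathbf 1=0$, $X_0^\top X_0=nI_d$ and $\|X_0\|_\infty\le b$.
2. The singular values of every $R_0^{(t)}$ lie in $[1/b,b]$.
3. $|\alpha_{0i}^{(t)}(k)|\le bk$ for all $i,t$ and $0\le k\le\Delta$.

**Remark 1.** The probability of an isomorphism class is proportional to the value of $h_t$ on that class times a positive number determined by the other parameters. Choosing $h_t$ is thus the same as choosing an *arbitrary* law for the unlabelled graph, subject to Assumption 1(2).

The event in Assumption 1(2) is itself anonymous. If it holds in all layers only with probability tending to one, we can condition on it, and the limit theorems remain valid. The bound $\Delta$ may grow with $n$ and is not used by the estimators.

**Example 1.** Each of the following is covered after restriction to that event.

- Independent logistic edges correspond to $h_t(A)=\prod_{i<j}\varrho_t^{A_{ij}}\mathbf 1(A_{ij}\le1)$, where $\varrho_t$ sets the density.
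- Independent Poisson edges correspond to $h_t(A)=\prod_{i<j}\varrho_t^{A_{ij}}/A_{ij}!$.
- Either factor may be multiplied by $\exp\{\sum_F\beta_{t,F}N_F(A)\}$, where $N_F$ counts copies of a subgraph $F$ and the coefficients are unrestricted.
- Either factor may be multiplied by the indicator that the graph is connected, regular, planar, or a union of cliques.

## 3 Conditional representation and intrinsic geometry

For each layer, independently of everything else, arrange the vertices in a uniformly random order $\pi$. We say that vertex $\pi(u)$ occupies *slot* $u$, and we define the graph on slots by $G_{uu'}=A^{(t)}_{\pi(u)\pi(u')}$. Thus $G$ records the shape of the layer and $\pi$ records which vertex sits where.

Scan the slots in increasing order. Keep a slot if it is not isolated and its closed neighbourhood is disjoint from those of all slots kept earlier. Within each degree, pair the kept slots consecutively, leaving at most one unpaired. Call the set of pairs $\mathcal P_t$. The *block* $N_g$ of a pair $g=(u,u')$ is the union of its two closed neighbourhoods. The blocks are disjoint and depend only on $G$.

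If $i=\pi(u)$ and $j=\pi(u')$ occupy the pair $g$, and $M$ is symmetric, define

$$
D_g(M)=\sum_k(A^{(t)}_{ik}-A^{(t)}_{jk})(M_{ik}-M_{jk}).
$$

Each pair has two *orientations*, according to which of its two vertices occupies $u$. Reversing $g$ changes the sign of $D_g(M)$ for every $M$, and leaves $D_{g'}(M)$ unchanged for $g'\ne g$. Let $\mathcal F_t$ be the $\sigma$-field that records $G$ and all of $\pi$ except the orientations.

**Proposition 3.1.** *Suppose Assumptions 1–2 hold.*

*(i) We have $\mathbb P(\pi\mid G)\propto e^{\Phi(\pi)}$, where*

$$
\Phi(\pi)=\sum_u\alpha_{0\pi(u)}^{(t)}\{\deg_u(G)\}+\sum_{u<u'}G_{uu'}\,x_{0\pi(u)}^\top R_0^{(t)}x_{0\pi(u')}. \tag{3.1}
$$

*(ii) Given $\mathcal F_t$, the orientations are independent. An orientation of $g$ has probability $\sigma\{D_g(X_0R_0^{(t)}X_0^\top)\}$, with $D_g$ evaluated at that orientation.*

*(iii) $2|\mathcal P_t|\ge n/\{b(\Delta^2+1)\}-\Delta$.*

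The exact conditional log-likelihood of layer $t$, divided by $n$, is therefore

$$
L_t(X,R)=\frac1n\sum_{g\in\mathcal P_t}\log\sigma\{D_g(XRX^\top)\}. \tag{3.2}
$$

It involves neither $h_t$ nor the degree effects. With $s_i=\sum_kA^{(t)}_{ik}x_k$, its linear predictor is

$$
D_g(XRX^\top)=(x_i-x_j)^\top R(s_i-s_j).
$$

Conditioning on so much could leave no information. Up to a factor $K$, the conditional Fisher metric per vertex is

$$
Q_t(M)=\frac1n\sum_{g\in\mathcal P_t}D_g(M)^2 .
$$

We compare it with the deterministic form

$$
\tau(M)=\frac1{n^4}\sum_{i,j,k,l\text{ distinct}}T(i,j,k,l)^2,\qquad T(i,j,k,l)=M_{ik}-M_{jk}-M_{il}+M_{jl}.
$$

**Proposition 3.2.** *Suppose Assumptions 1–2 hold and $n\ge\kappa^{C_0}$. For every deterministic symmetric $M$ with $\|M\|_{\max}\le1$,*

$$
\mathbb E\big[e^{-nQ_t(M)}\mid G\big]\le e^{-n\tau(M)/K}. \tag{3.3}
$$

*Moreover, every symmetric $M$ with $M\mathbf 1=0$ satisfies*

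$$
\tau(M)\ge4\|M\|^2-96\|M\|_{\max}^2/n. \tag{3.4}
$$

We do not claim that $Q_t(M)$ concentrates, since the law (3.1) may have several phases. The proposition controls only its lower tail. It does so at exponential speed $n$, which permits a union bound over all latent positions.

## 4 Conditional likelihood estimation and inference

Let $\mathcal S\subset[m]$ be a deterministic set of $m_1$ layers. Let $(\tilde X,(\tilde R^{(t)})_{t\in\mathcal S})$ maximize $\sum_{t\in\mathcal S}L_t(X,R^{(t)})$ over

$$
\Psi=\big\{X^\top\mathbf 1=0,\ \ X^\top X=nI_d,\ \ \|X\|_\infty\le2b,\ \ \max_t|R^{(t)}|\le2b\big\}.
$$

For $t\notin\mathcal S$, let $\tilde R^{(t)}$ maximize the concave function $L_t(\tilde X,\cdot)$ over $|R|\le2b$. Let $W$ be an orthogonal matrix minimizing $\|\tilde XW-X_0\|$, and put

$$
\delta=\tilde XW-X_0,\qquad \epsilon^2=\frac1{m_1}+\frac1n .
$$

### 4.1 Large-sample properties of the subspace estimator

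**Theorem 4.1.** *Suppose Assumptions 1–2 hold and $\min(m_1,n)\ge\kappa^{C_0}$.*

*(i) With probability at least $1-e^{-n}$, $\|\delta\|^2\le K\epsilon^2$.*

*(ii) Suppose also that $m_1\le n^2$. If $v\in\mathbb R^{n\times d}$ satisfies $\|v\|_\infty\le1/n$ and is independent of the layers in $\mathcal S$ and their orderings, then $v\cdot\delta=O_p(K\epsilon^2)$.*

Part (ii) says that a weighted average of the errors has the order of their square. This is why the other $n-1$ positions can be treated as known when we refit one vertex.

### 4.2 Vertex-level inference

Take $\mathcal S$ to be the first $m_1=\lceil m^{3/4}\rceil$ layers. Let $V_i^{(t)}$ be the set of vertices, including $i$, whose degree in layer $t$ equals that of $i$. Put $\tilde s_j^{(t)}=\sum_kA_{jk}^{(t)}\tilde x_k$, and define the concave function

$$
\ell_i(\xi)=\sum_{t\notin\mathcal S}\Big[\xi^\top\tilde R^{(t)}\tilde s_i^{(t)}-\log\sum_{j\in V_i^{(t)}}\exp\big\{(\xi-\tilde x_j)^\top\tilde R^{(t)}\tilde s_j^{(t)}\big\}\Big]. \tag{4.1}
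$$

The inner sum replaces an unknown normalizing constant by reweighted neighbourhoods of vertices with the same degree. A layer in which $i$ is isolated contributes a constant. The estimator and its observed information are

$$
\hat x_i=\arg\max_{|\xi|\le2b}\ell_i(\xi),\qquad \hat{\mathcal I}_i=-\nabla^2\ell_i(\hat x_i).
$$

To describe the limit, let $s_j^{(t)}=\sum_kA_{jk}^{(t)}x_{0k}$. Let $\bar s_i^{(t)}$ be the average of $s_j^{(t)}$ over $j\in V_i^{(t)}$, with weights proportional to $\exp\{(x_{0i}-x_{0j})^\top R_0^{(t)}s_j^{(t)}\}$. Set

$$
\psi_{it}=R_0^{(t)}\big(s_i^{(t)}-\bar s_i^{(t)}\big),\qquad \mathcal I_i=\sum_{t=1}^m\mathbb E\,\psi_{it}^{\otimes2}.
$$

**Theorem 4.2.** *Suppose Assumptions 1–2 hold and*

$$
\kappa^{C_0}\le m\le n^2/\kappa^{C_0}. \tag{4.2}
$$

*Then $e^{-C\Delta}mI_d\preceq\mathcal I_i\preceq C\Delta^2mI_d$. For any fixed number of distinct vertices $i$, the vectors*

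$$
\mathcal I_i^{1/2}\big(W^\top\hat x_i-x_{0i}\big)
$$

*converge jointly in distribution to independent $\mathrm N(0,I_d)$ vectors. Moreover, $\mathcal I_i^{-1/2}W^\top\hat{\mathcal I}_iW\mathcal I_i^{-1/2}\to I_d$ in probability.*

For bounded degrees the rate is exactly $m^{-1/2}$. Condition (4.2) then allows any $m$ between a power of $\log n$ and $n^2$ divided by such a power. Slutsky's theorem gives two procedures that require no knowledge of $h_t$.

**Corollary 4.1.** *Under the conditions of Theorem 4.2:*

*(a) The ellipsoid $\{\xi:(\hat x_i-\xi)^\top\hat{\mathcal I}_i(\hat x_i-\xi)\le\chi^2_{d,1-a}\}$ covers $Wx_{0i}$ with probability tending to $1-a$.*

*(b) If $i\ne j$ and $x_{0i}=x_{0j}$, then $(\hat x_i-\hat x_j)^\top(\hat{\mathcal I}_i^{-1}+\hat{\mathcal I}_j^{-1})^{-1}(\hat x_i-\hat x_j)$ converges in distribution to $\chi^2_d$.*

### 4.3 Comparison with the oracle

Consider an oracle who knows every $h_t$, every $R^{(t)}$, and the positions and degree effects of all vertices other than $i$. The oracle's model is an exponential family. In layer $t$, the score for $x_i$ is the centred value of $R_0^{(t)}s_i^{(t)}$, and the nuisance scores are the centred functions of $\deg_i^{(t)}$. The efficient information for $x_i$ is therefore

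$$
\mathcal I_i^{\rm or}=\sum_tR_0^{(t)}\,\mathbb E\,\mathrm{Cov}\big(s_i^{(t)}\mid\deg_i^{(t)}\big)\,R_0^{(t)}.
$$

**Theorem 4.3.** *(i) Under the conditions of Theorem 4.2,*

$$
\mathcal I_i^{\rm or}=\mathcal I_i+\sum_tR_0^{(t)}\,\mathbb E\,\mathrm{Cov}\big(\bar s_i^{(t)}\mid\deg_i^{(t)}\big)\,R_0^{(t)}+O(Km/n). \tag{4.3}
$$

*(ii) Let the edges be independent Bernoulli variables with means $P_{ij}^{(t)}=\sigma(\theta_{0ij}^{(t)}-\log n)$, where the parameters in (1.1) satisfy Assumption 2. Suppose $n^\gamma\le m\le n^{2-\gamma}$ for some $\gamma>0$, and use a sufficiently large constant $b$ in the estimators. Then the limits in Theorem 4.2 hold with $\mathcal I_i$ replaced by*

$$
\mathcal I_i^{\rm ind}=\sum_t\sum_{j\ne i}P_{ij}^{(t)}(1-P_{ij}^{(t)})\big\{R_0^{(t)}(x_{0j}-\bar x_i^{(t)})\big\}^{\otimes2},
$$

*where $\bar x_i^{(t)}$ is the mean of $x_{0j}$ over $j\ne i$ with weights $P_{ij}^{(t)}(1-P_{ij}^{(t)})$.*

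The vector $\bar s_i^{(t)}$ averages over a whole degree class. For bounded $\Delta$, identity (4.3) shows that the oracle variance is attained exactly when

$$
\frac1m\sum_t\mathbb E\,\mathrm{tr}\,\mathrm{Cov}\big(\bar s_i^{(t)}\mid\deg_i^{(t)}\big)\to0 .
$$

A law of large numbers within layers thus gives efficiency, although validity does not require one.

The matrix $\mathcal I_i^{\rm ind}$ is the Schur complement of the vertex information of Xie and Huang (2026), evaluated at sparse parameters. In the setting of (ii), protection against all anonymous dependence costs nothing to first order.

### 4.4 Inference for the interaction matrices

Let $\mathcal T$ be a set of layers of fixed size, and now take $\mathcal S=[m]\setminus\mathcal T$. Write $r=\mathrm{vech}(R)$ and $\tilde r_t=\mathrm{vech}(\tilde R^{(t)})$, and put

$$
J_t=-\nabla_r^2L_t(X_0,R_0^{(t)}),\qquad \hat J_t=-\nabla_r^2L_t(\tilde X,\tilde R^{(t)}).
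$$

**Theorem 4.4.** *Suppose Assumptions 1–2 and (4.2) hold, and $m\ge\kappa^{C_0}\sqrt n$. Then the vectors*

$$
(nJ_t)^{1/2}\,\mathrm{vech}\big(W^\top\tilde R^{(t)}W-R_0^{(t)}\big),\qquad t\in\mathcal T,
$$

*converge jointly to independent standard normal vectors. If $s,t\in\mathcal T$ are distinct and $R_0^{(s)}=R_0^{(t)}$, then*

$$
n(\tilde r_s-\tilde r_t)^\top(\hat J_s^{-1}+\hat J_t^{-1})^{-1}(\tilde r_s-\tilde r_t)\to\chi^2_{d(d+1)/2}
$$

*in distribution.*

The two layers being compared may have entirely different forms of dependence. We make no efficiency claim for these estimators.

### 4.5 The degree threshold

**Theorem 4.5.** *There are constants $b_0,C_1,C_2$, depending only on $d$, with the following property. Let $n$ be a large multiple of $2d+1$, and let $C_2\log(mn)\le\lambda\le n$. Then there are laws $\mathbb P_0,\mathbb P_0',\mathbb P_1$ of the $m$ layers, with parameters satisfying Assumption 2 for $b=b_0$, such that:*

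*(i) Under $\mathbb P_0$ the edges are independent Bernoulli variables with log-odds $\theta_{0ij}^{(t)}+\log(\lambda/n)$ and positions $X_0$.*

*(ii) The laws $\mathbb P_0'$ and $\mathbb P_1$ have the form (2.1) and satisfy Assumption 1 with $\Delta=C_1\lambda$. Their positions are $X_0$ and $X_1$, respectively, and $X_1^\top X_0=0$.*

*(iii) Any two of the three laws are within total variation distance $3/n$.*

The aligned distance between $X_0$ and $X_1$ is $\sqrt{2d}$. Hence, under one of $\mathbb P_0'$ and $\mathbb P_1$, any estimator has aligned error at least $\sqrt{d/2}$ with probability at least $1/2-o(1)$.

Now fix $\gamma>0$ and $b\ge b_0$, and let $m=\lceil n^\gamma\rceil$. Theorem 4.1(i) gives uniform consistency when $\Delta\le c_\gamma\log n$. Theorem 4.5 rules it out when $\Delta\ge C_\gamma\log n$. In particular, the factor $e^{C\Delta}$ in Theorem 4.1 cannot be replaced by $e^{o(\Delta)}$ in a bound valid for all $\Delta$.

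## 5 Discussion

Positions are attached to the names of vertices and persist across layers, whereas anonymous dependence affects only the shape of a layer. In sparse layers this distinction is enough for confidence regions for individual vertices. At larger degrees the shape can determine which group of vertices occupies each slot, and the distinction is then lost.

Several questions remain.

- The likelihood (3.2) is explicit and cheap to evaluate, but we have no polynomial-time guarantee for finding its global maximizer.
- Our constants are large and we report no numerical experiments. Using all exchanges, rather than a random disjoint family, may help in small samples.
- Assumption 1 excludes hubs, and Theorem 4.5 is a worst-case statement. Particular models with larger degrees may still permit inference.
- Xie and Huang (2026) conjecture that valid inference requires $m$ to grow slowly. Theorem 4.2 shows that this is not so for our sparse model, but it does not decide the conjecture for their dense model and estimator.

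---

# Supplementary Material

Section A proves Propositions 3.1–3.2, and Section B proves Theorem 4.1. Section C proves Theorems 4.2–4.3. Sections D and E prove Theorems 4.4 and 4.5.

Only finitely many powers $K$ occur, and their exponents do not depend on $C_0$. We choose $C_0$ last, so that quantities such as $K/n$ and $K\epsilon$ are smaller than any required $1/K$. When a layer is fixed we drop its index.

## A Geometry of the conditional model

### A.1 Proof of Proposition 3.1

The pair $(G,\pi)$ determines $A$ and has probability $\mathbb P(A)/n!$. Anonymity gives $h(A)=h(G)$, which proves (i).

Reversing a pair leaves the first sum in (3.1) unchanged, because its two slots have equal degree. No paired slot is adjacent to another paired slot. Given $\mathcal F_t$, the second sum is therefore a constant plus one term for each pair. Reversing $g$ lowers its term by $D_g(X_0R_0X_0^\top)$, which proves (ii).

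Every non-isolated slot is within distance two of a kept slot, and a ball of radius two has at most $\Delta^2+1$ slots. At most $\Delta$ kept slots remain unpaired. This proves (iii). ∎

### A.2 Exchanges of vertices

**Lemma A.1.** *Conditionally on $G$, the following hold.*

*(i) Exchanging the vertices in any two slots changes the probability of $\pi$ by a factor at most $e^{C\Delta}$.*

*(ii) We have $e^{-C\Delta}/n\le\mathbb P\{\pi(u)=i\}\le K/n$. For $u\ne u'$, we have $\mathbb P\{\pi(u)=i,\pi(u')=j\}\le K/n^2$.*

*(iii) We have $\mathbb EA_{ij}\le K/n$ and $\mathbb E|V_i|^{-1}\le K/n$. Two given distinct vertices occupy the same block with probability at most $K/n$.*

**Proof.** An exchange changes $\Phi$ by at most $4b\Delta+4b^3\Delta$, which gives (i).

As $i$, or $(i,j)$, varies, the events in (ii) partition the set of orderings. Any two of them are in bijection through at most two transpositions of vertex names. By (i), their probabilities agree up to a factor $e^{C\Delta}$.

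For the first and last claims of (iii), sum (ii) over the at most $Kn$ relevant pairs of slots. For the middle claim, let $n_u$ be the number of slots with the same degree as $u$. Then $\mathbb E|V_i|^{-1}\le(K/n)\sum_un_u^{-1}\le K(\Delta+1)/n$. ∎

### A.3 Proof of Proposition 3.2

Condition on $G$ throughout.

**Step 1. A local inequality.** For each pair $g=(u,u')$, fix a neighbour $u''$ of $u$. An *index* is a tuple $\iota=(g,z_1,z_2,z_3,z_4)$, where the $z_a$ are distinct slots outside $N_g$. Put

$$
E_\iota=\{u,u',u'',z_1,\dots,z_4\},\quad N_\iota=N_g\cup\{z_1,\dots,z_4\},\quad T_\iota=T(\pi(z_1),\dots,\pi(z_4)).
$$

Condition on the occupants of all slots outside $E_\iota$. Seven vertices remain, and by Lemma A.1(i) each arrangement of them has conditional probability at least $1/K$. Let $T_*\le4$ be the largest value of $|T(i,j,k,l)|$ over distinct vertices among these seven, and take a maximizing quadruple.

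Place $i,j,k,l$ in the slots $u,u',u'',z_1$. Exchanging $k$ and $l$ then changes $D_g(M)$ by $G_{uu''}T_*\ge T_*$ in absolute value. So $|D_g(M)|\ge T_*/2$ in at least one arrangement. The conditional expectation of $e^{-D_g(M)^2}$ is consequently at most

$$
1-K^{-1}\big(1-e^{-T_*^2/4}\big)\le e^{-T_*^2/K_1}.
$$

Since $|T_\iota|\le T_*$, the variable $Y_\iota=T_\iota^2/K_1-D_g(M)^2$ satisfies

$$
\mathbb E\big[e^{Y_\iota}\mid\pi(z),\ z\notin E_\iota\big]\le1. \tag{A.1}
$$

**Step 2. Colouring.** The variable $Y_\iota$ depends only on the occupants of $N_\iota$, and $E_\iota\subset N_\iota$. For a family of indices with disjoint sets $N_\iota$, applying (A.1) to one index at a time gives $\mathbb E\exp(\sum Y_\iota)\le1$.

A slot belongs to $N_\iota$ for at most $n^4+4n^3|\mathcal P|\le5n^4$ indices, and $|N_\iota|\le2\Delta+6$. Greedy colouring therefore partitions all indices into $\chi=\lceil5(2\Delta+6)n^4\rceil$ such families, some possibly empty. Hölder's inequality gives

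$$
\mathbb E\exp\Big(\chi^{-1}\sum_\iota Y_\iota\Big)\le1. \tag{A.2}
$$

**Step 3. Completing the proof.** Each pair occurs in at most $n^4\le\chi$ indices, so $\chi^{-1}\sum_\iota D_g(M)^2\le nQ(M)$.

Each quadruple of distinct slots avoids at least $|\mathcal P|-4$ blocks. Since $\pi$ is a bijection,

$$
\sum_\iota T_\iota^2\ge(|\mathcal P|-4)\,n^4\tau(M)
$$

for *every* $\pi$. By Proposition 3.1(iii), $|\mathcal P|-4\ge n/K$. Substituting these bounds into (A.2) proves (3.3).

If $M\mathbf 1=0$, the average of $T^2$ over all $n^4$ quadruples is $4\|M\|^2$, because the cross terms vanish. At most $6n^3$ quadruples have a repeated vertex, and $T^2\le16\|M\|_{\max}^2$. This proves (3.4). ∎

**Lemma A.2.** *Let $\mathcal M$ be a deterministic linear space of symmetric matrices, of dimension at most $d^2+1$. Suppose $M\mathbf 1=0$ and $\|M\|_{\max}\le K_1\|M\|$ on $\mathcal M$. Then, with probability at least $1-n^{-3}$, we have $Q_t(M)\ge\|M\|^2/K$ for all $M\in\mathcal M$.*

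**Proof.** If $\|M\|=1$, then $\tau(M)\ge1$ by (3.4). Apply (3.3) to $M/K_1$ and use Markov's inequality. This gives $\mathbb P\{Q_t(M)\le1/K_2\}\le e^{-n/K}$ for some $K_2$.

The seminorm $Q_t^{1/2}$ is at most $4\Delta K_1\|M\|$ on $\mathcal M$. It therefore suffices to control a net of the unit sphere with mesh $1/K$. Such a net has at most $K$ points, so a union bound completes the proof. ∎

## B Proof of Theorem 4.1

### B.1 Consistency

Fix a point of $\Psi$, and put

$$
M_t=XR^{(t)}X^\top-X_0R_0^{(t)}X_0^\top,\qquad \Lambda_t=n\{L_t(X,R^{(t)})-L_t(X_0,R_0^{(t)})\}.
$$

Then $M_t\mathbf 1=0$ and $\|M_t\|_{\max}\le C$. Two Bernoulli laws with log-odds $y,y'\in[-C\Delta,C\Delta]$ have Hellinger affinity at most

$$
1-\{\sigma(y)-\sigma(y')\}^2/2\le e^{-(y-y')^2/K}.
$$

Proposition 3.1(ii) thus gives $\mathbb E[e^{\Lambda_t/2}\mid\mathcal F_t]\le e^{-nQ_t(M_t)/K}$. Apply Proposition 3.2 to $M_t/\sqrt K$ and use independence of the layers. For some $K_1$,

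$$
\mathbb E\exp\sum_{t\in\mathcal S}\big(\Lambda_t/2+n\|M_t\|^2/K_1\big)\le e^{Cm_1}.
$$

The set $\Psi$ has a net of entrywise mesh $n^{-2}$ with at most $\exp\{C(n+m_1)\log n\}$ points. Moving to the nearest net point changes each summand by at most $K/n\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$,

$$
\sum_{t\in\mathcal S}\big(\Lambda_t/2+n\|M_t\|^2/K_1\big)\le C(n+m_1)\log n\quad\text{throughout }\Psi.
$$

At the maximizer $\sum_t\Lambda_t\ge0$, so $m_1^{-1}\sum_t\|M_t\|^2\le K\epsilon^2$.

Let $P_\perp=I-\tilde X\tilde X^\top/n$. Since $P_\perp M_t=-P_\perp X_0R_0^{(t)}X_0^\top$, we have $\|M_t\|\ge\|P_\perp X_0\|/b$. In terms of the principal angles $\vartheta_k$ between the two subspaces,

$$
\|\delta\|^2=2\sum_k(1-\cos\vartheta_k)\le2\sum_k\sin^2\vartheta_k=2\|P_\perp X_0\|^2 .
$$

This proves (i). ∎

All our estimators are equivariant under rotation of $\tilde X$, and $W$ depends only on the layers in $\mathcal S$. From now on we replace $\tilde X$ by $\tilde XW$, so that $W=I_d$.

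### B.2 Expansion within a layer

Write $r_t=\mathrm{vech}(R_0^{(t)})$, and abbreviate $D_g=D_g(XRX^\top)$. At the true parameter, set

$$
S_t=\nabla_XL_t,\quad U_t=\nabla_rL_t,\quad H_t=-\nabla^2_{XX}L_t,\quad B_t=-\nabla^2_{Xr}L_t .
$$

A summand of (3.2) involves only $r$ and the positions in one block. On bounded sets its first three derivatives are at most $K$, and the blocks are disjoint. Hence the vertex blocks of $S_t$, $B_t$ and $H_t$ have norm at most $K/n$. Also $H_{t,ij}=0$ unless $i$ and $j$ occupy the same block.

For bounded $\|\delta\|_\infty$ and $|\rho|$, Taylor's theorem gives, at $(X_0+\delta,r_t+\rho)$,

$$
\nabla_rL_t=U_t-B_t^\top\delta-J_t\rho+O\{K(\|\delta\|^2+|\rho|^2)\}, \tag{B.1}
$$

$$
w\cdot\nabla_XL_t=w\cdot(S_t-H_t\delta-B_t\rho)+O\{K\|w\|_\infty(\|\delta\|^2+|\rho|^2)\}. \tag{B.2}
$$

Every derivative $Y$ of $D_g$ changes sign when $g$ is reversed. By Proposition 3.1(ii), at the truth,

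$$
\mathbb E[\sigma(-D_g)Y\mid\mathcal F_t]=0. \tag{B.3}
$$

Let $\omega_g=\sigma(D_g)\sigma(-D_g)$, so that $1/K\le\omega_g\le1$. Since $D_g$ is linear in $r$, we have $J_t=n^{-1}\sum_g\omega_g(\nabla_rD_g)^{\otimes2}$, which is $\mathcal F_t$-measurable. By (B.3),

$$
\bar H_t:=\mathbb E[H_t\mid\mathcal F_t]=\frac1n\sum_g\omega_g(\nabla_XD_g)^{\otimes2},
$$

$$
\bar B_t:=\mathbb E[B_t\mid\mathcal F_t]=\frac1n\sum_g\omega_g\nabla_XD_g(\nabla_rD_g)^\top .
$$

Let $w$ be deterministic with $\|w\|_\infty\le1$. Given $\mathcal F_t$, each of $U_t$, $w\cdot S_t$ and $(B_t-\bar B_t)^\top w$ is a sum of at most $n$ independent centred terms bounded by $K/n$. In particular, their second moments are at most $K/n$.

Apply Lemma A.2 to the space $\{X_0RX_0^\top:R\text{ symmetric}\}$. It shows that, for some $K_0$, the $\mathcal F_t$-measurable event $\{J_t\succeq I/K_0\}$ has probability at least $1-n^{-3}$. Let $J_t^-$ equal $J_t^{-1}$ on this event and zero elsewhere.

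**Lemma B.1.** *With probability at least $1-2n^{-3}$, the following holds for all $X=X_0+\delta$ with $\|X\|_\infty\le2b$ and $\|\delta\|\le1/K$. The maximizer $r_t+\rho_t$ of $L_t(X,\cdot)$ over $|R|\le2b$ is unique and interior, and*

$$
|\rho_t|\le K(\|\delta\|+n^{-1/2}),\qquad \rho_t=J_t^-(U_t-B_t^\top\delta)+O\{K(\|\delta\|^2+n^{-1})\}. \tag{B.4}
$$

**Proof.** By Hoeffding's inequality, with the stated probability we have both $J_t\succeq I/K_0$ and $|U_t|\le Kn^{-1/2}$. At every admissible $r$,

$$
-\nabla_r^2L_t(X,r)\succeq\frac1{Kn}\sum_g\{\nabla_rD_g(X)\}^{\otimes2}\succeq\frac1K\big(J_t-K_1\|\delta\|I\big).
$$

Thus $L_t(X,\cdot)$ is $1/K$-strongly concave. By (B.1), its gradient at $r_t$ is at most $K(n^{-1/2}+\|\delta\|)$. This gives the first bound, which places the maximizer in the interior. Setting (B.1) equal to zero gives the second. ∎

When at most $n^2$ layers are involved, the lemma holds for all of them with probability $1-O(1/n)$. Together with part (i), it applies to $\tilde X$ and gives $\max_t|\rho_t|\le K\epsilon$. The pathwise expansions below are understood on this event. Moment calculations for their leading terms are unconditional.

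### B.3 Proof of part (ii)

By conditioning, we may take $v$ to be deterministic.

**Step 1. The gradient is nearly zero.** Let

$$
\Gamma=\frac1{m_1}\sum_{t\in\mathcal S}\nabla_XL_t(\tilde X,\tilde R^{(t)}),\qquad Y=[\mathbf 1,\tilde X].
$$

Then $\|\Gamma\|_\infty\le K/n$. Paired vertices have equal degrees, so $L_t$ is invariant under a common translation of all positions. Also $L_t(XO,R)=L_t(X,ORO^\top)$ for every $d\times d$ matrix $O$. Since every $\tilde R^{(t)}$ is stationary, these two identities give $Y^\top\Gamma=0$.

Let $\mathcal B=\{i:|\tilde x_i|=2b\}$. Each such row has $|\delta_i|\ge1$, so $|\mathcal B|\le n\|\delta\|^2$. Use a subscript $*$ for the remaining rows. Then $Y_*^\top Y_*\succeq nI/2$, so the equality constraints of $\Psi$ are regular as functions of these rows.

Hold the rows in $\mathcal B$ fixed. The Lagrange multiplier rule gives $\Gamma_*=Y_*\Lambda$ for some matrix $\Lambda$. From $Y^\top\Gamma=0$ we obtain

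$$
Y_*^\top Y_*\Lambda=-\sum_{i\in\mathcal B}Y_i\Gamma_i^\top,
$$

and hence $|\Lambda|\le K\|\delta\|^2/n$. Summing over both kinds of rows yields

$$
\|\Gamma\|_1\le K\epsilon^2. \tag{B.5}
$$

**Step 2. Linearization.** Fix a deterministic $w$ with $\|w\|_\infty\le1$, and average (B.2) over $t\in\mathcal S$. Replacing $B_t\rho_t$ by $\bar B_t\rho_t$ costs $O_p(K\epsilon n^{-1/2})$. Substituting (B.4) and using (B.5), we find

$$
w\cdot\hat{\mathcal H}\delta=\frac1{m_1}\sum_tw\cdot(S_t-\bar B_tJ_t^-U_t)+O_p(K\epsilon^2),
$$

where

$$
\hat{\mathcal H}=\frac1{m_1}\sum_t(H_t-\bar B_tJ_t^-B_t^\top).
$$

The terms $w\cdot(S_t-\bar B_tJ_t^-U_t)$ are independent and centred, with variance at most $K/n$. Their average is $O_p\{K(m_1n)^{-1/2}\}=O_p(K\epsilon^2)$.

The mean of $\hat{\mathcal H}$ is the symmetric matrix

$$
\mathcal H=\frac1{m_1}\sum_t\mathbb E\big(\bar H_t-\bar B_tJ_t^-\bar B_t^\top\big).
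$$

Each row of $\hat{\mathcal H}^\top w$ is an average of $m_1$ independent vectors bounded by $K/n$. By the Cauchy–Schwarz inequality, $w\cdot(\hat{\mathcal H}-\mathcal H)\delta=O_p(Km_1^{-1/2}\epsilon)$. Therefore

$$
w\cdot\mathcal H\delta=O_p(K\epsilon^2). \tag{B.6}
$$

**Step 3. Inverting $\mathcal H$ in the uniform norm.** Let $\mathbb T=\{w:w^\top\mathbf 1=0,\ w^\top X_0=0\}$. Its orthogonal projection is $\Pi=I-n^{-1}(\mathbf 1\mathbf 1^\top+X_0X_0^\top)$. We claim that

$$
\|w\|_\infty\le Kn\|\Pi\mathcal Hw\|_\infty\qquad(w\in\mathbb T). \tag{B.7}
$$

The blocks of $\bar B_tJ_t^-\bar B_t^\top$ are at most $K/n^2$. Together with Lemma A.1(iii), this gives

$$
|\mathcal H_{ii}|\le K/n,\qquad |\mathcal H_{ij}|\le K/n^2\quad(i\ne j). \tag{B.8}
$$

For any $w$, put $M_w=wR_0^{(t)}X_0^\top+X_0R_0^{(t)}w^\top$. Then $w\cdot\bar H_tw\ge Q_t(M_w)/K$.

First let $w$ have a single nonzero row $w_i=a$, with $|a|=1$, and put $y=X_0R_0^{(t)}a$. For distinct indices, the tetrad of $M_w$ is $T(i,j,k,l)=y_k-y_l$. The entries of $y$ are bounded, with mean zero and mean square at least $b^{-2}$. Hence $\tau(M_w)\ge c/n$. By (3.3), rescaling and Jensen's inequality, $\mathbb EQ_t(M_w)\ge1/(Kn)$. It follows that $\mathcal H_{ii}\succeq I/(Kn)$.

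The entries of $I-\Pi$ are at most $C/n$. By (B.8), the $i$th row of $\Pi\mathcal Hw$ differs from $\mathcal H_{ii}w_i$ by at most $K\|w\|/n$. So for some $K_1$ and all $w$,

$$
\|w\|_\infty\le K_1\big(n\|\Pi\mathcal Hw\|_\infty+\|w\|\big).
$$

This proves (B.7) when $\|w\|_\infty\ge2K_1\|w\|$.

It remains to treat $w\in\mathbb T$ with $\|w\|_\infty<2K_1\|w\|$. In this case $M_w$ is orthogonal to every $X_0RX_0^\top$, and $\|M_w\|^2\ge2\|w\|^2/b^2$. The span of $M_w$ and these matrices satisfies the hypotheses of Lemma A.2. Choose $R$ with $\mathrm{vech}(R)=J_t^-\bar B_t^\top w$. Since $J_t^-J_tJ_t^-=J_t^-$,

$$
w\cdot(\bar H_t-\bar B_tJ_t^-\bar B_t^\top)w=\frac1n\sum_g\omega_gD_g(M_w-X_0RX_0^\top)^2 .
$$

This quantity is always nonnegative. By Lemma A.2, it is at least $\|w\|^2/K$ with probability at least $1/2$. Consequently

$$
\|w\|^2/K\le w\cdot\mathcal Hw\le n\|w\|\,\|\Pi\mathcal Hw\|_\infty,
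$$

and (B.7) follows.

**Step 4. Completing the proof.** By (B.7), $\Pi\mathcal H$ is a bijection of $\mathbb T$. Since $\|\Pi v\|_\infty\le C/n$, there is a deterministic $w\in\mathbb T$ with $\Pi\mathcal Hw=\Pi v$ and $\|w\|_\infty\le K$. For this $w$,

$$
v\cdot\delta=w\cdot\mathcal H\delta+(v-\mathcal Hw)\cdot(I-\Pi)\delta .
$$

The first term is $O_p(K\epsilon^2)$ by (B.6).

Optimal alignment makes $X_0^\top\delta$ symmetric, and the normalization then gives $X_0^\top\delta=-\delta^\top\delta/2$. Also $\mathbf 1^\top\delta=0$. Hence $\|(I-\Pi)\delta\|_\infty\le C\|\delta\|^2$. Since $\|v-\mathcal Hw\|_1\le K$ by (B.8), the second term is at most $K\epsilon^2$. ∎

## C Proofs of Theorems 4.2 and 4.3

### C.1 Approximate Bartlett identities

Fix a layer and a vertex $i$. Write $V=V_i$ and

$$
q_j=\exp\{(x_{0i}-x_{0j})^\top R_0s_j\},\qquad Z=\sum_{j\in V}q_j,\qquad p_j=q_j/Z .
$$

Thus $\bar s_i=\sum_{j\in V}p_js_j$. Because $1/K\le q_j\le K$, we have $p_j\le K/|V|$ and the following property.

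*Stability.* Suppose at most $2\Delta+2$ of the $|V|$ terms $(x_{0j},s_j)$ are altered within their bounds. Then $Z$ changes by at most $K$. The $p$-weighted average of any function of these terms that is bounded by $K$ changes by at most $K/|V|$.

**Lemma C.1.** *Let $f(s,y,k)$ be bounded by $K$ and $K$-Lipschitz in $y$, for $|s|,|y|\le b\Delta$ and $k\le\Delta$. Then*

$$
\mathbb Ef(s_i,\bar s_i,\deg_i)=\mathbb E\sum_{j\in V}p_jf(s_j,\bar s_i,\deg_i)+O(K/n). \tag{C.1}
$$

*Furthermore, for $i'\ne i$, each of*

$$
\mathbb E\psi_i,\qquad \mathbb E\psi_i^{\otimes2}-\mathbb E\sum_{j\in V}p_j\{R_0(s_j-\bar s_i)\}^{\otimes2},\qquad \mathbb E\psi_i\psi_{i'}^\top \tag{C.2}
$$

*is $O(K/n)$.*

**Proof.** Let $A^j$ be the graph $A$ with the names $i$ and $j$ exchanged. The map $A\mapsto A^j$ is an involution of $\mathcal A_j=\{A:j\in V,\ A_{ij}=0\}$. On this set it preserves all degrees, exchanges $s_i$ and $s_j$, and alters at most $2\Delta$ other vectors $s_l$. By anonymity,

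$$
\mathbb P(A^j)=\mathbb P(A)\exp\{-(x_{0i}-x_{0j})^\top R_0(s_i-s_j)\}.
$$

Equivalently, $\mathbb P(A^j)q_j(A^j)=\mathbb P(A)q_j(A)$. Changing variables gives

$$
\mathbb E\big[\mathbf 1_{\mathcal A_j}\,p_j\,f(s_j,\bar s_i,\deg_i)\big]=\mathbb E\Big[\mathbf 1_{\mathcal A_j}\frac{q_j(A)}{Z(A^j)}f\{s_i(A),\bar s_i(A^j),\deg_i\}\Big].
$$

By stability, replacing $A^j$ by $A$ on the right changes the integrand by at most $K\mathbf 1(j\in V)/|V|^2$. Now sum over $j$. The at most $\Delta$ omitted neighbours of $i$ contribute at most $K/|V|$ to either side. The total error is $K\,\mathbb E|V|^{-1}\le K/n$, which proves (C.1).

The first two claims in (C.2) follow by taking $f=R_0(s-y)$ and $f=\{R_0(s-y)\}^{\otimes2}$.

For the third, repeat the change of variables with $f=R_0(s-y)$ and the extra factor $\psi_{i'}(A)^\top$. Since $\sum_jp_j(s_j-\bar s_i)=0$, the only new error comes from replacing $\psi_{i'}(A^j)$ by $\psi_{i'}(A)$. There are three cases.

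- The event that $i$ is adjacent to $i'$ has probability at most $K/n$.
- The vertices $j$ in the closed neighbourhood of $i'$ have total weight at most $K/|V|$.
- Otherwise $s_{i'}$ is unchanged, and stability bounds the change in $\psi_{i'}$ by $K/|V_{i'}|$.

By Lemma A.1(iii), each case contributes $O(K/n)$. ∎

**Lemma C.2.** *We have $\mathbb E\psi_i^{\otimes2}\succeq e^{-C\Delta}I_d$.*

**Proof.** Condition on $G$. Let $|a|=1$ and $y=X_0R_0a$. Fix a non-isolated slot $u$, a neighbour $u''$ of $u$, and a slot $z$ outside the closed neighbourhood of $u$. Let $n_u$ be the number of slots with the same degree as $u$.

On the event $\{\pi(u)=i\}$, exchange the occupants of $u''$ and $z$. This is an involution of the event. It changes $a^\top R_0s_i$ by $G_{uu''}(y_{\pi(z)}-y_{\pi(u'')})$. By stability, applied to the $n_u$ slots in the degree class of $u$, it changes $\bar s_i$ by at most $K/n_u$. Lemma A.1(i) therefore gives

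$$
\mathbb E[(a^\top\psi_i)^2;\pi(u)=i]\ge e^{-C\Delta}\,\mathbb E\big[(y_{\pi(z)}-y_{\pi(u'')})^2-K/n_u;\ \pi(u)=i\big].
$$

For every $\pi$, the average of the squared difference over admissible $z$ is at least $b^{-2}-K/n$. Average over $z$, and then sum over the at least $n/b$ non-isolated slots $u$. By Lemma A.1(ii)–(iii), the result is at least $e^{-C\Delta}-K/n$, which suffices. ∎

### C.2 Proof of Theorem 4.2

The bounds on $\mathcal I_i$ follow from Lemma C.2 and $|\psi_{it}|\le C\Delta$. Put

$$
\eta=m^{-1/8}+\sqrt m/n+n^{-1/2}.
$$

By (4.2), $K\eta\to0$ for each $K$ that occurs below.

**Step 1. Expansion of the score.** For $t\notin\mathcal S$, define the weights

$$
\beta_{tj}=A_{ij}^{(t)}+\frac1{|V|}\sum_{l\in V}\{\mathbf 1(l=j)+A_{lj}^{(t)}\}.
$$

They satisfy $\sum_j\beta_{tj}\le2\Delta+1$. By Lemma A.1(iii), $\mathbb E\beta_{tj}\le K/n$.

Let $\tilde\psi_{it}$ be the gradient at $\xi=x_{0i}$ of the $t$th summand of (4.1). It has the form $R(s_i-\sum_lp_ls_l)$, evaluated at $(X_0+\delta,r_t+\rho_t)$. Consider the segment from the truth to this point, and put

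$$
e_l=|\rho_t|+|\delta_l|+\sum_jA_{lj}^{(t)}|\delta_j|.
$$

Along the segment, $s_l$ and the exponent defining $p_l$ have first derivatives at most $Ke_l$ and second derivatives at most $Ke_l^2$. Also $p_l\le K/|V|$ throughout. Taylor's theorem and the Cauchy–Schwarz inequality give

$$
\tilde\psi_{it}=\psi_{it}+\sum_j\Xi_{tj}\delta_j+F_t\rho_t+O\Big\{K\Big(|\rho_t|^2+\sum_j\beta_{tj}|\delta_j|^2\Big)\Big\}.
$$

Here $\Xi_{tj}$ and $F_t$ are the derivatives in $x_j$ and $r$ at the truth, with $\xi$ held fixed. They satisfy $|\Xi_{tj}|\le K\beta_{tj}$ and $|F_t|\le K$.

The layer is independent of $\delta$, so $\mathbb E[\sum_j\beta_{tj}|\delta_j|^2\mid\delta]\le K\|\delta\|^2$. Substituting (B.4) yields

$$
\frac1m\nabla\ell_i(x_{0i})=\frac1m\sum_{t\notin\mathcal S}\big(\psi_{it}+F_tJ_t^-U_t+\Upsilon_t\delta\big)+O_p(K\epsilon^2), \tag{C.3}
$$

where $\Upsilon_t=\Xi_t-F_tJ_t^-B_t^\top$.

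**Step 2. The error from the positions.** The blocks of $\Upsilon_t$ are at most $K(\beta_{tj}+1/n)$. Hence the blocks of $m^{-1}\sum_t\mathbb E\Upsilon_t$ are at most $K/n$. By Theorem 4.1(ii), this matrix applied to $\delta$ is $O_p(K\epsilon^2)$.

Given $\delta$, the vectors $\Upsilon_t\delta$ are independent with second moments at most $K\|\delta\|^2$. Their centred average is therefore $O_p(K\epsilon/\sqrt m)$. Thus $m^{-1}\sum_t\Upsilon_t\delta=O_p(K\epsilon^2)$.

**Step 3. The error from the interaction matrices.** The second moment of $F_tJ_t^-U_t$ is at most $K/n$. To bound its mean, write

$$
F_tJ_t^-U_t=\frac1n\sum_gF_tJ_t^-\sigma(-D_g)\nabla_rD_g .
$$

In the $g$th term, subtract from $F_t$ its average over the two orientations of $g$. By (B.3) and conditional independence, this does not change the expectation.

The matrix $F_t$ is a polynomial in $s_i$ and in $p$-weighted averages of bounded functions of $(x_{0l},s_l)$. Reversing $g$ leaves $V$ unchanged. It also leaves $s_i$ unchanged unless $i$ occupies $N_g$, which happens for at most one pair. For every other pair, stability bounds the change in $F_t$ by $K/|V|$.

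The mean is therefore at most $K/n+K\mathbb E|V|^{-1}\le K/n$. By independence of the layers,

$$
\frac1m\sum_tF_tJ_t^-U_t=O_p\{K/n+K(mn)^{-1/2}\}=O_p(K\epsilon^2).
$$

**Step 4. Completing the proof.** Insert Steps 2–3 into (C.3), and centre $\psi_{it}$ using (C.2). Then add the centred terms for $t\in\mathcal S$, whose sum is $O_p(K\sqrt{m_1})$. This gives

$$
m^{-1/2}\nabla\ell_i(x_{0i})=m^{-1/2}\sum_{t=1}^m(\psi_{it}-\mathbb E\psi_{it})+O_p(K\eta). \tag{C.4}
$$

At the truth, the negative Hessian of the $t$th summand of (4.1) is $\sum_jp_j\{R_0(s_j-\bar s_i)\}^{\otimes2}$. By the first-derivative bounds of Step 1, its value at the estimated parameters and at $\xi$ differs from this by at most

$$
K\Big(|\xi-x_{0i}|+|\rho_t|+\sum_j\beta_{tj}|\delta_j|\Big).
$$

Chebyshev's inequality, (C.2) and $m_1/m\le2m^{-1/4}$ now give, uniformly in $|\xi|\le2b$,

$$
m^{-1}\big|\nabla^2\ell_i(\xi)+\mathcal I_i\big|\le K|\xi-x_{0i}|+O_p(K\eta). \tag{C.5}
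$$

With probability tending to one, the concave function $\ell_i/m$ is thus $1/K$-strongly concave on a ball of radius $1/K$ about $x_{0i}$. Its gradient at the centre is $O_p(K/\sqrt m)$. Its maximizer is consequently unique, interior, and within $O_p(K/\sqrt m)$ of $x_{0i}$.

Solving the first-order condition with (C.4)–(C.5) gives

$$
\mathcal I_i^{1/2}(\hat x_i-x_{0i})=\mathcal I_i^{-1/2}\sum_{t=1}^m(\psi_{it}-\mathbb E\psi_{it})+O_p(K\eta).
$$

Stack these expansions over the chosen vertices. By (C.2), the leading term has covariance $I+O(K/n)$. Its summands are independent and bounded by $K/\sqrt m\to0$, so the Lindeberg–Feller theorem applies. Consistency of $\hat{\mathcal I}_i$ follows from (C.5). ∎

### C.3 Proof of Theorem 4.3

**Part (i).** Let $\mu(k)=\mathbb E[s_i\mid\deg_i=k]$ and $\phi=\bar s_i-\mu(\deg_i)$. Apply (C.1) with $f=(s-y)\{y-\mu(k)\}^\top$. The weighted sum on the right vanishes, so $\mathbb E(s_i-\bar s_i)\phi^\top=O(K/n)$. Therefore

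$$
\mathbb E\,\mathrm{Cov}(s_i\mid\deg_i)=\mathbb E(s_i-\bar s_i)^{\otimes2}+\mathbb E\phi^{\otimes2}+O(K/n).
$$

Next let $\mu'(k)=\mathbb E[\phi\mid\deg_i=k]$, which equals $-\mathbb E[s_i-\bar s_i\mid\deg_i=k]$. Applying (C.1) with $f=(s-y)^\top\mu'(k)$ gives $\mathbb E|\mu'(\deg_i)|^2=O(K/n)$. Hence

$$
\mathbb E\phi^{\otimes2}=\mathbb E\,\mathrm{Cov}(\bar s_i\mid\deg_i)+O(K/n).
$$

Multiplying on both sides by $R_0^{(t)}$ and summing over layers proves (4.3).

**Part (ii).** We first check the assumptions. Take $\Delta=\lceil10\log n/\log\log n\rceil$. All edge probabilities have order $1/n$, so

$$
\mathbb P(\deg_i>\Delta)\le(C/\Delta)^\Delta=n^{-10+o(1)}.
$$

Split the vertices into two halves. The events that a vertex of the first half has a neighbour in the second are independent, with probabilities bounded below. So at least $cn$ vertices are non-isolated, except with exponentially small probability.

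After enlarging $b$, the event in Assumption 1(2) thus fails in a given layer with probability at most $n^{-8}$. Conditioning on it changes the law of the data by $o(1)$ in total variation. It changes the second moments below by a negligible amount, since $|s_i|\le bn$. Finally, $\kappa=n^{o(1)}$, so (4.2) holds and Theorem 4.2 applies.

It remains to compute $\mathcal I_i$. Fix a layer. Let $\nu$ be the probability vector with $\nu_l\propto\exp(\alpha_{0l}+x_{0i}^\top R_0x_{0l})$, and put $\bar x=\sum_l\nu_lx_{0l}$. For $k\le\Delta$, consider under the independent-edge law the variables

$$
Y_{jk}=\mathbf 1(\deg_j=k)\,q_j\,(s_j-k\bar x),\qquad |Y_{jk}|\le K .
$$

The probability that $j$ has a given neighbourhood $N$ of size $k$, multiplied by $q_j$, equals $c_{jk}\prod_{l\in N}\nu_l$ with $c_{jk}\le K$. Now $k$ independent draws from $\nu$ are distinct and different from $j$ with probability $1-O(k^2/n)$. The positions of such draws have mean $\bar x$. It follows that $|\mathbb EY_{jk}|\le K/n$.

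For $j\ne l$, deleting the edge $jl$ makes $Y_{jk}$ and $Y_{lk}$ independent, and it changes them with probability $O(1/n)$. Their covariance is thus $O(K/n)$, and $\mathbb E\sum_{k\le\Delta}|\sum_jY_{jk}|^2\le Kn$.

Under the conditioned law,

$$
Z(\bar s_i-\deg_i\bar x)=\sum_jY_{j,\deg_i},\qquad Z\ge|V|/K .
$$

Lemma A.1(iii) and Markov's inequality give $\mathbb P(|V|<n^{3/4})\le Kn^{-1/4}$. Combining these bounds,

$$
\mathbb E|\bar s_i-\deg_i\bar x|^2\le Kn^{-1/4}\to0 .
$$

So $\psi_{it}$ differs by $o(1)$ in mean square from $\sum_{j\ne i}A_{ij}R_0(x_{0j}-\bar x)$. The latter is a sum of independent terms with mean $O(1/n)$, and $\bar x=\bar x_i^{(t)}+O(1/n)$. Hence $|\mathcal I_i-\mathcal I_i^{\rm ind}|=o(m)$. Since $\mathcal I_i^{\rm ind}\succeq cmI_d$, the claim follows. ∎

## D Proof of Theorem 4.4

For $t\in\mathcal T$, the matrix $B_t$ is independent of the layers in $\mathcal S$, and its blocks are at most $K/n$. Theorem 4.1(ii) gives $B_t^\top\delta=O_p(K\epsilon^2)$. By (B.4),

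$$
(nJ_t)^{1/2}\rho_t=\sqrt n\,(J_t^-)^{1/2}U_t+O_p\{K(\sqrt n/m+n^{-1/2})\},
$$

and the remainder tends to zero.

Condition on $(\mathcal F_t)_{t\in\mathcal T}$, and work on the event that $J_t\succeq I/K_0$ for all $t\in\mathcal T$. The leading terms are then independent across layers. Each is a sum of independent centred vectors bounded by $K/\sqrt n$, with covariance exactly $I$. The conditional Lindeberg–Feller theorem gives joint normality.

Finally, $|\hat J_t-J_t|\le K(\|\delta\|+|\rho_t|)\le K\epsilon$, so the conditional limit also yields the $\chi^2$ limit. The Wald statistic is invariant under a common linear change of coordinates in $r$. It therefore does not depend on $W$. ∎

## E Proof of Theorem 4.5

**Step 1. The independent-edge model.** Split the vertices into $p=2d+1$ equal groups, and let $a(i)\in\{1,\dots,p\}$ be the group of $i$. The centred vectors that are constant on groups form a space of dimension $2d$. Choose normalized $X_0,X_1$ with columns in this space and $X_1^\top X_0=0$. Their rows have squared norm at most $p$.

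In every layer take $\alpha_i(k)=a(i)k$ and $R=r_0I_d$. The constant $r_0\in(0,1/(4p)]$ will be fixed in Step 3. Let $\mathbb P_0$ be the logistic model with these parameters, positions $X_0$ and offset $\log(\lambda/n)$.

Moving one endpoint from a group to the next raises $\theta_{ij}$ by at least $1-2pr_0\ge1/2$. On the bounded range of $\theta_{ij}$, the function $y\mapsto\sigma\{y+\log(\lambda/n)\}$ and its derivative have order $\lambda/n$. So there are constants $0<c_1\le C_1/2$, depending on $d$ but not on $r_0$, with the following property for large $n$. All expected degrees lie in $[3c_1\lambda,C_1\lambda/2]$, and they increase by at least $3c_1\lambda$ from each group to the next.

Call a graph *separated* if:

- all its degrees lie in $[1,C_1\lambda]$; and
- its vertices split into equal classes $T_1,\dots,T_p$ such that every degree in $T_{a+1}$ exceeds every degree in $T_a$ by at least $c_1\lambda$.

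This property is anonymous. By Chernoff's inequality, a layer fails to be separated with probability at most $2ne^{-c\lambda}\le1/(mn)$, provided $C_2$ is large. Let $\mathbb P_0'$ be $\mathbb P_0$ conditioned on all layers being separated. It is within $1/n$ of $\mathbb P_0$.

**Step 2. The alternative.** Let $\mathbb P_1$ have the same degree effects and interaction matrices, but positions $X_1$. By Remark 1, we can choose its factors $h_t$ so that each unlabelled graph has the same law as under $\mathbb P_0'$. The slot graphs $G$ then have the same law in the two models. Both models satisfy Assumptions 1–2 with $b_0=\max(p,1/r_0)$ and $\Delta=C_1\lambda$.

**Step 3. The ordering reveals almost nothing more.** Fix a separated $G$, with slot classes $T_1,\dots,T_p$. Call $\pi$ *sorted* if $T_a$ is occupied by group $a$ for every $a$.

In both models, $\Phi(\pi)$ depends only on the colouring $u\mapsto a(\pi(u))$, and every balanced colouring comes from the same number of orderings. Given that $\pi$ is sorted, it is therefore uniform on the sorted orderings in both models.

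Consider a balanced colouring that differs from the sorted one in $q$ slots. For $a\ge2$, compare the slots of colour at least $a$ with $T_a\cup\dots\cup T_p$. These two sets have equal size. Suppose each contains $q_a$ slots that the other lacks. Every miscoloured slot lies in one of these differences, so $q\le2\sum_aq_a$.

Write a colour as one plus the number of thresholds $a\ge2$ that it reaches. The degree part of $\Phi$ is then below its sorted value by at least

$$
c_1\lambda\sum_aq_a\ge c_1\lambda q/2 .
$$

In either model the interaction part changes by at most $2pr_0C_1\lambda q$. Take $r_0=c_1/(8pC_1)$. Then $\Phi$ falls by at least $c_1\lambda q/4$.

At most $(2n)^q$ colourings differ from the sorted one in $q$ slots. In both models, therefore,

$$
\mathbb P(\pi\text{ is not sorted}\mid G)\le\sum_{q\ge1}\big(2ne^{-c_1\lambda/4}\big)^q\le\frac1{mn}
$$

for large $C_2$. Thus $\mathbb P_0'$ and $\mathbb P_1$ are each within $1/n$ of the same law, which draws $G$ and then a uniform sorted ordering in every layer. Together with Step 1, this proves the theorem. ∎
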